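# Multi-product Pricing without Side Payments: Break-Even Prices, Reciprocity, and the Price of Consent

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each product is priced to maximize its own revenue, total revenue can fall far below the centralized optimum. We ask what fraction of the optimum a coordinator can reach if every product must keep its equilibrium revenue and no money can be transferred. We use the linear model of Chen, Jiang and Jasin, with diagonal dominance parameter $\mu<1$, and assume positive equilibrium prices. The equilibrium guarantee in this model, $4(1-\mu)/(2-\mu)^2$, vanishes as $\mu\to1$. For symmetric substitutes, we give an explicit rule that harms no product and earns at least $8/9$ of the optimum, for every $\mu$ and any number of products. The constant is tight when intercepts may be negative, and the rule earns at least $25/27$ when they are nonnegative. With one-way substitution, or with arbitrarily weak complementarity, the equilibrium guarantee cannot be improved. For substitutes whose opposite cross-price effects differ by a factor of at most $\kappa$, consent costs a worst-case factor of $\frac12\log_2\log_2\kappa+O(1)$, relative to the optimum over nonnegative prices and demands. Finally, for smooth log-concave substitutes generated by a bounded convex consumer surplus, including logit and probit, any pure equilibrium can be improved by consent to at least 29% of first-best surplus.

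**Keywords:** Price of Anarchy, Decentralized Pricing, Individual Rationality, Asymmetric Cross-Price Effects

## 1. Introduction

The price of one product affects the demand for others. A centralized firm takes these effects into account, while managers who each maximize the revenue of one product do not. Chen et al. (2026) measure the resulting loss under linear demand. Suppose the cross-price effects in each row and column total at most $\mu$ times the own-price effect. They prove that the Nash equilibrium then earns at least the fraction
$$f(\mu):=\frac{4(1-\mu)}{(2-\mu)^2}$$
of the centralized optimum. This worst case is the same for symmetric substitutes as for signed and asymmetric interactions.

They interpret the loss as an upper bound on what coordination could recover. Recovering it, however, requires the decision makers to agree, and the centralized optimum may leave some of them worse off. Two settings illustrate the difficulty.

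**1. Business units.** A manager who is evaluated on the revenue of one product will resist a plan that sacrifices it for the rest of the portfolio.

**2. Platforms.** A platform may be able to propose prices to its sellers but unable to move revenue among them. Each seller will compare the proposal with what it currently earns.

These settings lead to our question:

> *How much of the centralized revenue can be earned at prices that leave no product worse off than in equilibrium?*

We call this fraction the *price of consent*. Unlike the price of anarchy, its worst case depends strongly on the signs and the symmetry of the interactions.

### 1.1 Main Results and Contributions

Our linear results assume two-sided diagonal dominance and positive equilibrium prices.

**A constant guarantee for symmetric substitutes.** Among substitutes, there is a largest price vector at which every product earns exactly its equilibrium revenue. Our rule charges the midpoint between this vector and the equilibrium. Under symmetry, it earns at least $8/9$ of the optimum. We find the exact worst-case price of consent for each $\mu$, and the rule attains it (Theorem 1). The extremal instances have a negative intercept. With nonnegative intercepts, the exact guarantee of the rule is $25/27$ (Theorem 2).

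**Two obstructions.** If either symmetry or substitutability is dropped, the worst-case price of consent falls to $f(\mu)$ (Theorem 3).

**A doubly logarithmic law for asymmetric substitutes.** Suppose that each cross-price effect is at most $\kappa$ times the opposite effect. Against the optimum over nonnegative prices and demands, the worst-case loss factor is $\frac12\log_2\log_2\kappa$, up to an additive constant (Theorem 4). The same midpoint rule achieves this bound.

**Extension to nonlinear demand.** For smooth, positive, log-concave substitutes generated by a bounded convex consumer surplus, consent is compatible with earning 29% of first-best surplus (Theorem 5). No dominance condition is needed. Even an unconstrained monopolist cannot guarantee more than $1/e\approx37\%$.

### 1.2 Further Related Work

Three lines of work are relevant.

**Efficiency of price competition.** The closest papers are Farahat and Perakis (2009), who obtained $f(\mu)$ for symmetric substitutes, and Chen et al. (2026). Since keeping the equilibrium harms nobody, $f(\mu)$ is also a lower bound on the price of consent. We know of no better earlier bound.

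**Agreements without side payments.** That heterogeneous firms may need transfers to agree on joint profit maximization is a classical observation; see Schmalensee (1987), Harrington (1991) and Miklós-Thal (2011). Yan et al. (2026) design incentive payments that achieve optimal welfare under individual rationality, and identify cases that need no redistribution. We exclude payments and seek worst-case guarantees over entire classes of demand systems.

**Pareto improvements and fairness.** Elliott and Golub (2019) relate Pareto improvements to the spectral radius, and hence the cycles, of a network of externalities. Our one-way example follows their insight that cooperation needs cycles. Bertsimas et al. (2011) bound the efficiency of fair allocations in general convex utility sets, where the guarantees decay with the number of players. Ours do not.

## 2. Problem Formulation and the Benchmarks

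### 2.1 The Model

There are $N$ products with demand $F(p)=a+Bp$. Product $i$ earns $u_i(p)=p_iF_i(p)$, and total revenue is $R(p)=\sum_iu_i(p)$. In the decentralized game, player $i$ chooses $p_i\in\mathbb R$ to maximize $u_i$. Inequalities written with $\le$ are entrywise, $\preceq$ is the semidefinite order, and $|v|$ is the Euclidean norm.

**Assumption 1 (Two-sided dominance).** There is $\mu\in[0,1)$ such that, for every $i$, we have $b_{ii}<0$ and
$$\max\Big\{\sum_{j\ne i}|b_{ij}|,\ \sum_{j\ne i}|b_{ji}|\Big\}\le\mu|b_{ii}|.$$

Let $R^*=\max_{p\in\mathbb R^N}R(p)$, attained at $p^*$. The normalized interaction matrix $T$ has zero diagonal and off-diagonal entries $T_{ij}=b_{ij}/\sqrt{b_{ii}b_{jj}}$.

**Lemma 1 (Chen et al. 2026).** *Under Assumption 1, $\|T\|_2\le\mu$. The game has a unique pure Nash equilibrium $x$, characterized by $F_i(x)=|b_{ii}|x_i$ for all $i$. Moreover,*
$$R^*-R(x)\le\frac{\mu^2}{4(1-\mu)}R(x),\qquad\text{that is,}\qquad R(x)\ge f(\mu)R^*.\tag{1}$$

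### 2.2 Additional Assumptions

**Assumption 2 (Active products).** Every equilibrium price $x_i$ is positive.

The products are *substitutes* if $b_{ij}\ge0$ for all $i\ne j$. Demand is *symmetric* if $B=B^\top$, which does not require the products to be identical. For substitutes, positive intercepts imply Assumption 2.

Multiplying $p_i$ and dividing $F_i$ by $\sqrt{|b_{ii}|}$ leaves all revenues unchanged. We use these units for linear demand unless stated otherwise. With $A=I-T$ and $L=A^{-1}$,
$$F(p)=a-Ap,\qquad F(x)=x,\qquad a=x+Ax.$$
For $\Delta=p-x$, expansion gives
$$u_i(p)-u_i(x)=p_i(T\Delta)_i-\Delta_i^2,\tag{2}$$
$$R(p)-R(x)=x^\top T\Delta-\Delta^\top A\Delta\le x^\top T\Delta.\tag{3}$$

### 2.3 The Price of Consent

**Definition 1 (Acceptable prices).** A vector $p\ge0$ is *acceptable* if $u_i(p)\ge u_i(x)$ for every $i$. Let $R^{\rm c}$ be the largest total revenue at an acceptable vector. The *price of consent* is $\mathrm{PoC}=R^{\rm c}/R^*$.

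We treat an accepted proposal as binding. Acceptability means that $p_i>0$ and $F_i(p)\ge x_i^2/p_i$ for all $i$, so the acceptable set is convex. It is compact because $R$ is strongly concave.

The unconstrained optimum may involve negative prices or demands. We therefore also use the benchmark
$$R^*_+=\max\{R(p):p\ge0,\ F(p)\ge0\}.$$
These quantities satisfy $R(x)\le R^{\rm c}\le R_+^*\le R^*$.

## 3. A Consensual Pricing Scheme

Identity (2) shows why agreement can be possible. A small price increase costs a product only a second-order amount, but gives its substitutes a first-order benefit. We first determine how far prices can rise.

**Proposition 1 (Break-even prices).** *Under Assumptions 1 and 2, suppose that the products are substitutes. There is an acceptable vector $\bar p$ such that $p\le\bar p$ for every acceptable $p$, and $u_i(\bar p)=u_i(x)$ for all $i$. If $b_{ij}>0$ and $b_{ji}>0$ for some $j$, then $\bar p_i>x_i$.*

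The proof obtains $\bar p$ by a monotone iteration.

**Definition 2 (Midpoint rule).** The midpoint rule charges $m=(x+\bar p)/2$.

We write
$$d=\bar p-x,\qquad r_i=d_i/\bar p_i\in[0,1),\qquad z_i=r_ix_i.$$
Thus $r_i$ is the fraction of its sales that product $i$ gives up at the break-even prices.

**Lemma 2 (Revenue at the midpoint).** *In the setting of Proposition 1,*
$$Ad=z,\qquad d_i=\frac{z_i}{1-r_i},\qquad (Td)_i=r_id_i,\tag{4}$$
$$u_i(m)=x_i^2\,\frac{(2-r_i)^2}{4(1-r_i)}=u_i(x)+\frac{z_id_i}{4}.\tag{5}$$
*In particular, $m$ is acceptable.*

## 4. Price of Consent and Tightness Analysis

### 4.1 A Worst-case Bound

Under symmetry, the break-even prices control the whole demand matrix. The first statement below is the standard ground-state inequality, a form of the Schur test.

**Lemma 3 (Diagonal comparison).** *Let $H$ be symmetric with nonpositive off-diagonal entries, and let $w\ge0$ be positive on a set $J$. Every $v$ supported on $J$ satisfies*
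$$v^\top Hv\ge\sum_{i\in J}\frac{(Hw)_i}{w_i}v_i^2.$$
*Consequently, for symmetric substitutes under Assumptions 1 and 2, $A\succeq\Theta:=\mathrm{diag}(1-r_i)$.*

Define $\varphi(t)=(2-t)^2/(4-3t)$. This function decreases on $[0,2/3]$, increases on $[2/3,1]$, and has $\varphi(2/3)=8/9$.

**Theorem 1 (Symmetric substitutes).** *Under Assumptions 1 and 2, suppose that the products are symmetric substitutes. Then*
$$R^*-R(m)\le\frac{\mu^2}{4}R(x),\qquad \mathrm{PoC}\ge\frac{R(m)}{R^*}\ge\varphi\big(\min\{\mu^2,2/3\}\big)\ge\frac89 .$$
*For every $\mu$, the infimum of $\mathrm{PoC}$ over these instances equals $\varphi(\min\{\mu^2,2/3\})$.*

Compared with (1), the midpoint rule removes the factor $1/(1-\mu)$ from the loss. At $\mu=0.9$, the guarantee rises from 33.1% to 88.9%. At $\mu=0.99$, it rises from 3.9% to 88.9%.

### 4.2 Nonnegative Intercepts

The extremal instances of Theorem 1 have a negative intercept, and one demand is negative at $p^*$. The model of Chen et al. (2026) allows this. If instead $a\ge0$, then $p^*=La/2$ and $F(p^*)=a/2$ are nonnegative, so $R^*=R_+^*$. The guarantee then improves.

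**Theorem 2 (Nonnegative intercepts).** *In the setting of Theorem 1, if $a\ge0$, then $R(m)\ge\frac{25}{27}R^*$. Over all $N$ and $\mu<1$, this constant is the best possible for the midpoint rule.*

### 4.3 Two Obstructions

Symmetry and substitutability are both needed for Theorem 1.

**Theorem 3 (No worst-case improvement).** *Fix $\mu\in(0,1)$, and consider instances with positive intercepts that satisfy Assumptions 1 and 2. The infima of $R^{\rm c}/R^*$ and $R^{\rm c}/R_+^*$ both equal $f(\mu)$ over each of the following classes:*

*(a) substitutes, not necessarily symmetric;*

*(b) symmetric three-product systems with signed interactions.*

In (a), the products form a one-way chain. The first product cannot be rewarded, so it will not move, and the same then holds for each successor. In (b), a negligible product that weakly complements two large ones vetoes their joint price increase.

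## 5. The Price of Consent under Asymmetric Substitution

The chain in Theorem 3(a) has no feedback. We now determine how much feedback is needed.

**Definition 3 (Reciprocity).** Substitutes are *$\kappa$-reciprocal* if $b_{ij}\le\kappa b_{ji}$ for all $i\ne j$.

Let $\rho(\kappa)$ be the supremum of $R^*_+/R^{\rm c}$ over all $\kappa$-reciprocal substitutes satisfying Assumptions 1 and 2, with any $N$ and any $\mu<1$. The benchmark in this section is $R_+^*$, and we make no claim about $R^*$.

**Theorem 4 (Doubly logarithmic law).** *For every $\kappa\ge4$,*
$$\tfrac12\log_2\log_2\kappa-6\ \le\ \rho(\kappa)\ \le\ \tfrac12\log_2\log_2\kappa+16 .$$
*The upper bound holds with $R(m)$ in place of $R^{\rm c}$. The lower bound holds with positive intercepts.*

The rate comes from (2). A product that receives a benefit of order $\varepsilon$ can afford a price increase of order $\sqrt\varepsilon$, which in turn benefits the next product. Feedback of order $1/\kappa$ therefore becomes substantial after about $\log_2\log_2\kappa$ steps, and shorter chains remain stuck near equilibrium. For the upper bound, we divide an arbitrary network into about this many layers according to $r_i$. We then show that the interactions within the layers contribute only a constant in total.

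## 6. Extension to Nonlinear Demand

Let prices range over $\mathcal P=\{p\in\mathbb R^N:0\le p_i\le P_i\}$, where $0<P_i\le\infty$. Acceptability within $\mathcal P$ is defined relative to a given pure equilibrium $x$.

**Assumption 3 (Log-concave symmetric substitutes).** The map $F$ is continuously differentiable, and each $F_i$ is positive and log-concave on $\mathcal P$. Moreover, $\partial F_i/\partial p_j\ge0$ for $j\ne i$, and $F=-\nabla U$ for a convex function $U$ that is bounded below on $\mathcal P$.

Here $U$ is consumer surplus. Let $W=U(0)-\inf_{\mathcal P}U$. Convexity gives $R(p)\le U(0)-U(p)\le W$, so $W$ bounds the centralized revenue.

The assumption covers logit and nondegenerate probit demand with an outside option and a common price coefficient. Their log-concavity follows from Prékopa's theorem, as in Caplin and Nalebuff (1991). For these models without price caps, $W$ is the first-best surplus. The assumption also covers the jointly concave model of Chen et al. (2026) when demand is positive and the products are symmetric substitutes.

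The equilibrium itself has no constant guarantee in this class. Two identical logit products with unit price coefficient earn at most $2$ in their symmetric equilibrium, while centralized revenue grows without bound with their quality.

**Theorem 5 (Consent under log-concave demand).** *Under Assumption 3, for every pure Nash equilibrium $x$ there is an acceptable $p\in\mathcal P$ with*
$$R(p)\ge\frac{W}{2+1/\ln2}>0.29\,W.$$

The single-product demand $F(p)=e^{-p}$ shows that the constant cannot exceed $1/e$.

## 7. Concluding Remarks

Signs and asymmetry do not change the worst-case loss from decentralized pricing, but they determine whether that loss can be recovered by agreement. For linear symmetric substitutes, one rule earns most of the centralized revenue and harms no product. Under asymmetric substitution, its guarantee against $R_+^*$ deteriorates only doubly logarithmically. One-way substitution and weak complementarity can each block any worst-case improvement.

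Two constants remain undetermined. For linear symmetric substitutes with nonnegative intercepts, $25/27$ is exact for the midpoint rule, but other acceptable prices may guarantee more. For log-concave demand, the best guarantee relative to $W$ lies between $0.29$ and $1/e$.

## Appendix A. Missing Proofs in Section 3

### A.1 Proof of Proposition 1

Since $T\ge0$ and $\|T\|_2<1$, we have $L=\sum_{k\ge0}T^k\ge I$. For positive $p$, define
$$\Phi(p)=L(a-x^2/p),$$
where the square and the quotient are entrywise. This map is continuous and order preserving. It satisfies $\Phi(x)=x$ and $\Phi(p)\le La$.

Start from $p^0=La=x+Lx$ and set $p^{t+1}=\Phi(p^t)$. By induction, $x\le p^{t+1}\le p^t$. The iterates therefore converge to a fixed point $\bar p\ge x$. The fixed-point equation says that $F(\bar p)=x^2/\bar p$, so every product breaks even.

If $p$ is acceptable, then $Ap\le a-x^2/p$. Multiplying by $L$ gives $p\le\Phi(p)\le p^0$. By induction, $p\le p^t$ for all $t$, and hence $p\le\bar p$.

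Finally, suppose that $T_{ij},T_{ji}>0$. By (2), raising both $x_i$ and $x_j$ by a sufficiently small $\varepsilon>0$ is acceptable. Thus $\bar p_i>x_i$. ∎

### A.2 Proof of Lemma 2

We have $\bar p_i=x_i/(1-r_i)$ and $F_i(\bar p)=(1-r_i)x_i$. Hence $Ad=F(x)-F(\bar p)=z$ and $d_i=r_i\bar p_i=z_i/(1-r_i)$. It follows that $(Td)_i=d_i-z_i=r_id_i$. Since $F$ is affine,
$$u_i(m)=\frac{x_i^2}{4}\Big(1+\frac1{1-r_i}\Big)(2-r_i),$$
which equals both expressions in (5). ∎

## Appendix B. Missing Proofs in Section 4

When an example is specified by $T$ and $x$, we take $B=T-I$ and $a=2x-Tx$. Then $x$ is its equilibrium.

### B.1 Proof of Lemma 3

For distinct $i,j\in J$, we have $2v_iv_j\le v_i^2w_j/w_i+v_j^2w_i/w_j$. Multiplying by $H_{ij}\le0$, summing over pairs, and adding the diagonal terms gives
$$v^\top Hv\ge\sum_{i\in J}\frac{v_i^2}{w_i}\sum_{j\in J}H_{ij}w_j\ge\sum_{i\in J}\frac{v_i^2}{w_i}(Hw)_i .$$

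For the second statement, take $H=A$ and $w=d$, and let $J$ index the nonzero rows of $T$. Proposition 1 gives $d_i>0$ on $J$, and (4) gives $(Ad)_i/d_i=1-r_i$ there. The remaining products form a separate identity block of $A$, on which the inequality is immediate. ∎

### B.2 Proof of Theorem 1

**The guarantee.** Rescale $a$ so that $R(x)=|x|^2=1$. Put $g=x^\top Lx$ and $h=x^\top Ax$. Since $T$ and $x$ are nonnegative, $h\le1\le g$. From $a=x+Ax$,
$$4R^*=a^\top La=g+2+h.\tag{6}$$

The function $\chi(k)=2+k+1/k$ is convex and increasing on $[1,\infty)$. Lemma 3 gives $L\preceq\Theta^{-1}$, so $g\le\sum_ix_i^2/(1-r_i)$. By (5) and Jensen's inequality,
$$4R(m)=\sum_ix_i^2\,\chi\Big(\frac1{1-r_i}\Big)\ge\chi(g).\tag{7}$$
Set $\nu=4(R^*-R(m))$. Then (6) and (7) give $0\le\nu\le h-1/g$.

Every eigenvalue $\lambda$ of $A$ lies in $[1-\mu,1+\mu]$, and so satisfies $\lambda+(1-\mu^2)/\lambda\le2$. Thus $h+(1-\mu^2)g\le2$. The arithmetic-geometric mean inequality then gives $(1-\mu^2)gh\le1$, which is Kantorovich's inequality. Therefore
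$$\nu\le h-1/g\le\mu^2h\le\mu^2 .$$
This proves the additive bound.

We also have $1/g\le h-\nu\le1-\nu$. By (7), $4R(m)\ge\chi(1/(1-\nu))=(2-\nu)^2/(1-\nu)$. Hence
$$\frac{R^*}{R(m)}\le1+\frac{\nu(1-\nu)}{(2-\nu)^2}=\frac1{\varphi(\nu)}.$$
Minimizing $\varphi$ over $[0,\mu^2]$ gives the ratio bound.

**Tightness.** The case $\mu=0$ is immediate. Otherwise let $c=\min\{\mu,\sqrt{2/3}\}$. Take two products with $T_{12}=T_{21}=c$ and $x=(1,\varepsilon)$, where $0<\varepsilon<c/2$. Then $F_2(p^*)=a_2/2=\varepsilon-c/2$.

For acceptable $p$, the vector $v=p^*-p$ satisfies $(Av)_2=F_2(p)-F_2(p^*)\ge c/2-\varepsilon$. By Cauchy–Schwarz and $A_{22}=1$,
$$R^*-R(p)=v^\top Av\ge(Av)_2^2\ge(c/2-\varepsilon)^2 .$$
As $\varepsilon\to0$, equation (6) gives $4R^*\to(4-3c^2)/(1-c^2)$. Consequently,
$$\limsup_{\varepsilon\to0}\mathrm{PoC}\le1-\frac{c^2(1-c^2)}{4-3c^2}=\varphi(c^2).\qquad∎$$

### B.3 Proof of Theorem 2

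**The guarantee.** Let $w=Tx-z$. Since $p^*=x+\frac12LTx$ and $m=x+\frac12Lz$,
$$4(R^*-R(m))=w^\top Lw=\max_v\,(2w^\top v-v^\top Av).$$
The matrix $M=A-\Theta$ is positive semidefinite by Lemma 3. It satisfies $Mx=-w$ and, by (4), $Md=0$. In particular, $w^\top d=0$. Completing two squares gives
$$2w^\top v-v^\top Av=\Big(\tfrac25w^\top v-v^\top\Theta v\Big)+\Big(-\tfrac85x^\top Mv-v^\top Mv\Big)\le\tfrac1{25}w^\top\Theta^{-1}w+\tfrac{16}{25}x^\top Mx .$$
Write $w_i=t_ix_i$. Using $x^\top Mx=-x^\top w$ and adding $w^\top d=0$, we obtain
$$100\,(R^*-R(m))\le\sum_i\frac{x_i^2}{1-r_i}\,t_i(t_i-16+17r_i).\tag{8}$$

Because $a\ge0$, we have $0\le Tx\le2x$, so $t_i\in[-r_i,2-r_i]$. The function $t\mapsto t(t-16+17r)$ is convex. Its values at the endpoints $-r$ and $2-r$ are
$$16r(1-r)=2(2-r)^2-2(2-3r)^2\qquad\text{and}\qquad(2-r)(16r-14).$$
Both are at most $2(2-r)^2$ for $r\in[0,1]$. By (5), the right side of (8) is therefore at most $8R(m)$. Thus $R^*\le\frac{27}{25}R(m)$.

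**Tightness.** In the original units, take
$$a=\begin{pmatrix}2\\0\\0\end{pmatrix},\qquad B=\begin{pmatrix}-1&1/3&1/3\\1/3&-n-1/2&n\\1/3&n&-n-1/2\end{pmatrix},\qquad n\ge1.$$
Assumption 1 holds for some $\mu<1$. By symmetry and uniqueness, $x$, $\bar p$ and $p^*$ have the form $(s,t,t)$. At such prices,
$$F_1=2-s+2t/3,\qquad F_2=F_3=s/3-t/2 .$$
This gives $R^*=9/5$. The equilibrium solves $s=1+t/3$ and $t=s/(3n+3)$, so it is positive. As $n\to\infty$, we have $x\to(1,0,0)$, $u_1(x)\downarrow1$ and $u_2(x)=u_3(x)\to0$.

An acceptable vector $(s,t,t)$ has $t\le2s/3$ and therefore $1\le s(2-5s/9)$. Hence $\bar p\le(3,2,2)$. Conversely, for fixed $\theta\in(0,1)$, the vector $(1+2\theta,2\theta,2\theta)$ has
$$u_1=1+\tfrac43\theta(1-\theta),\qquad u_2=u_3=\tfrac23\theta(1-\theta).$$
It is thus acceptable for large $n$. It follows that $\bar p\to(3,2,2)$ and $m\to(2,1,1)$. Hence $R(m)\to5/3=\frac{25}{27}R^*$. ∎

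### B.4 Proof of Theorem 3

Lemma 1 gives $f(\mu)\le R^{\rm c}/R^*\le R^{\rm c}/R^*_+$. It remains to make the last ratio approach $f(\mu)$. Both examples below have positive intercepts.

**Part (a).** Let $T_{i+1,i}=\mu$, let all other entries be zero, and take $x=\mathbf 1$. For an acceptable vector, (2) forces $\Delta_1=0$, then $\Delta_2=0$, and so on. Thus $R^{\rm c}=N$.

The positive prices $p=\mathbf 1+\frac\mu2L\mathbf 1$ give $F(p)=(1-\mu/2)\mathbf 1$. Since $(L\mathbf 1)_i=(1-\mu^i)/(1-\mu)$, letting $N\to\infty$ gives
$$\frac{R(p)}N\to\Big(1-\frac\mu2\Big)\Big(1+\frac{\mu}{2(1-\mu)}\Big)=\frac1{f(\mu)}.$$

**Part (b).** For small $\varepsilon>0$, take the symmetric matrix with $T_{12}=\mu-\varepsilon^2$ and $T_{13}=T_{23}=-\varepsilon^2$, and let $x=(1,1,\varepsilon)$. For an acceptable vector, (2) with $i=3$ gives $\Delta_1+\Delta_2\le0$. Also $\Delta_3\ge-\varepsilon$. By (3),
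$$R(p)-R(x)\le(\mu-\varepsilon^2-\varepsilon^3)(\Delta_1+\Delta_2)-2\varepsilon^2\Delta_3\le2\varepsilon^3.$$
Thus $R^{\rm c}\to2$ as $\varepsilon\to0$.

Let $s=(2-\mu)/(2-2\mu)$. At prices $(s,s,0)$, the first two demands tend to $1-\mu/2$. The third is $2\varepsilon+2\varepsilon^2(1-s)$, which is positive for small $\varepsilon$. The revenue at these prices tends to $2/f(\mu)$. ∎

## Appendix C. Missing Proofs in Section 5

Write $\ell=\log_2\log_2\kappa\ge1$. For a set $S$, let $v_S$ agree with $v$ on $S$ and vanish elsewhere.

### C.1 Proof of the Upper Bound in Theorem 4

Set $K=L-I=T+TLT\ge0$, and define
$$E=I+K+K^\top=L^\top(I-T^\top T)L\succ0 .$$
We use the two norms given by
$$\|v\|_E^2=v^\top Ev=|v|^2+2v^\top Kv,\qquad \|v\|_L^2=v^\top Lv=\tfrac12\big(|v|^2+\|v\|_E^2\big).$$
For $v\ge0$, we have $|v|\le\|v\|_L$.

**Step 1: The benchmark.** Suppose that $q=F(p)\ge0$. Then $p=x+L(x-q)$. Since $L\le E$ entrywise,
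$$R(p)=q^\top x+q^\top Lx-q^\top Lq\le\Big(q^\top x-\tfrac12|q|^2\Big)+\Big(q^\top Ex-\tfrac12\|q\|_E^2\Big).$$
Completing both squares gives
$$R_+^*\le\tfrac12|x|^2+\tfrac12\|x\|_E^2.\tag{9}$$
Split $x=z+y$, where $y_i=(1-r_i)x_i$. By (4) and (5),
$$\|z\|_E^2\le2z^\top Lz=2z^\top d=8\big(R(m)-|x|^2\big).\tag{10}$$

**Step 2: The layers.** By (4), $Kz=d-z$, and so $y_i(Kz)_i=r_i^2x_i^2$. Suppose that $0<\alpha<r_i\le\beta$ for all $i\in S$. Then $y_S\le z/\alpha$, and hence
$$y_S^\top Ky_S\le\frac1\alpha\,y_S^\top Kz\le\frac{\beta^2}{\alpha}|x_S|^2.\tag{11}$$

Let $n=\lfloor\ell\rfloor+2$ and $\eta_k=2^{1-k-2^k}$. Then $\eta_0=1$ and $\eta_{k-1}^2/\eta_k=2^{3-k}$. For $1\le k\le n$, put $S_k=\{i:\eta_k<r_i\le\eta_{k-1}\}$. Inequality (11) gives
$$\|y_{S_k}\|_E^2\le(1+2^{4-k})|x_{S_k}|^2.\tag{12}$$

**Step 3: The remaining products.** Let $Z=\{i:r_i\le\eta_n\}$. Since $n\ge3$ and $n>\ell+1$, we have $\eta_n\le1/(4\kappa^2)$. For $j\ge0$, put
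$$Z_j=\{i:2^{-j-1}\eta_n<r_i\le2^{-j}\eta_n\}.$$
By reciprocity and Proposition 1, a product with $r_i=0$ has a zero row and column in $T$. Therefore $Ty_Z=\sum_jTy_{Z_j}$.

Using $T^\top\le\kappa T$, then $TLT\le K$, and then (11), we obtain
$$\|Ty_{Z_j}\|_L^2\le\kappa\,y_{Z_j}^\top TLT\,y_{Z_j}\le2^{1-j}\kappa\eta_n|x_{Z_j}|^2 .$$
The triangle and Cauchy–Schwarz inequalities now give
$$\|Ty_Z\|_L^2\le4\kappa\eta_n|x_Z|^2\le|x_Z|^2/\kappa .$$
Since $K=T+TLT$ and $T\le\kappa T^\top$,
$$y_Z^\top Ky_Z\le|y_Z|\,|Ty_Z|+\kappa\|Ty_Z\|_L^2\le(\kappa^{-1/2}+1)|x_Z|^2\le\tfrac32|x_Z|^2 .$$
Thus
$$\|y_Z\|_E^2\le4|x_Z|^2.\tag{13}$$

**Step 4: Summation.** We have $x=z+\sum_{k=1}^ny_{S_k}+y_Z$, and the sets $S_1,\dots,S_n,Z$ partition the products. Apply the triangle inequality, then (10), (12) and (13), and then Cauchy–Schwarz:
$$\|x\|_E^2\le\Big(8+\sum_{k=1}^n(1+2^{4-k})+4\Big)\Big(R(m)-|x|^2+\sum_{k=1}^n|x_{S_k}|^2+|x_Z|^2\Big)\le(n+28)R(m).$$
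By (9) and $|x|^2\le R(m)$,
$$R_+^*\le\tfrac12(n+29)R(m)\le(\ell/2+16)R(m).\qquad∎$$

### C.2 Proof of the Lower Bound in Theorem 4

Since $R_+^*\ge R^{\rm c}$, we may assume that $\ell>14$. Now set $n=\lfloor\ell\rfloor-2$, so that $\kappa\ge2^{2^{n+2}}\ge4n^2$. Let $c=1-1/\kappa$.

Take $2n$ products with $T_{i+1,i}=c$, $T_{i,i+1}=c/\kappa$, and no other interactions. Set
$$x_i=1,\qquad x_{n+i}=2^{-i}\qquad(1\le i\le n).$$
This system is $\kappa$-reciprocal and satisfies Assumption 1 with $\mu=1-\kappa^{-2}$. Its intercepts satisfy $a_i\ge1$ for $i\le n$, and $a_i\ge x_i(2-2c-c/(2\kappa))>0$ for $i>n$.

**Acceptable prices earn little.** The vector with entries $w_i=i$ satisfies $Aw\ge c^2\mathbf 1\ge x/2$. Hence $d=Lz\le Lx\le2w\le4n\mathbf 1$. With $\varepsilon=4n/\kappa$ and $d_0=0$, it follows that
$$(Td)_i\le d_{i-1}+\varepsilon.\tag{14}$$

For $0\le i\le n$, let $\delta_i=4\cdot2^{-2^{n+1-i}}$. This sequence is increasing, with $\varepsilon\le\delta_0$, $\delta_n=1$ and $\delta_i^2=4\delta_{i-1}$. We claim that $d_i\le\delta_i$ for $i\le n$. If the claim holds for $i-1$, then (4) and (14) give
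$$\frac{d_i^2}{1+d_i}=(Td)_i\le2\delta_{i-1}=\frac{\delta_i^2}2\le\frac{\delta_i^2}{1+\delta_i}.$$
Since $t^2/(1+t)$ is increasing for $t\ge0$, the claim follows by induction. In particular, $\sum_{i\le n}d_i\le4/3$.

For $i>n$, we have $d_i=(Td)_i+z_i\le d_{i-1}+\varepsilon+x_i$. Thus $d_i\le1+n\varepsilon+1\le3$. Every acceptable vector has $\Delta\le d$, so (3) and $Td\le d$ give
$$R^{\rm c}\le|x|^2+x^\top d\le\big(n+\tfrac13\big)+\tfrac43+3\le n+5.$$

**Centralized prices earn much more.** Let $p_i=(1-1/n)\min\{i,2n-i\}$, with $p_0=0$. Since $p_{i-1}/\kappa\le1/n$,
$$F_i(p)\ge a_i-(p_i-p_{i-1})-1/n .$$
The right side is nonnegative for $i\le n$, and is at least $1-2/n$ for $i>n$. Therefore
$$R_+^*\ge\Big(1-\frac2n\Big)\frac{(n-1)^2}2\ge\frac{n(n-4)}2 .$$
Combining the two estimates,
$$\frac{R_+^*}{R^{\rm c}}\ge\frac{n(n-4)}{2(n+5)}\ge\frac{n-9}2\ge\frac\ell2-6.\qquad∎$$

## Appendix D. Missing Proofs in Section 6

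### D.1 Proof of Theorem 5

Because demand is positive, every equilibrium price $x_i$ is positive. Fix $\gamma\in(1/2,1)$ and define
$$s_i(t)=\gamma F_i(x)\max\{1/2,\ x_i/t\}.$$
Let $p$ minimize
$$U(p)+\sum_i\int_{x_i}^{p_i}s_i(t)\,dt$$
over $\{p\in\mathcal P:p\ge x\}$. A minimizer exists because $U$ is bounded below and each $s_i$ is bounded away from zero. Write
$$q=F(p),\qquad\Delta=p-x,\qquad k_i=p_i/x_i,\qquad J=\{i:p_i<P_i\}.$$

The $i$th partial derivative of the objective is $s_i(p_i)-q_i$. If $p_i=x_i$, substitutability gives $q_i\ge F_i(x)>s_i(x_i)$, which forces $p_i=P_i$. The first-order conditions therefore give $q_i\ge s_i(p_i)$ for all $i$, with equality and $\Delta_i>0$ for $i\in J$. In particular,
$$u_i(p)\ge\gamma\,u_i(x)\max\{1,k_i/2\}.\tag{15}$$
We bound $W$ in three parts.

**Step 1: Prices below $x$.** A price cut is unprofitable at $x$, so $\partial_i\ln F_i(x)\ge-1/x_i$. For $t\in[0,1]$, substitutability and log-concavity give
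$$F_i(tx)\le F_i(tx_i,x_{-i})\le e^{1-t}F_i(x).$$
Hence
$$U(0)-U(x)=\int_0^1x^\top F(tx)\,dt\le(e-1)R(x).\tag{16}$$

**Step 2: Prices between $x$ and $p$.** By convexity,
$$U(x)-U(p)\le F(x)^\top\Delta=\sum_iu_i(x)(k_i-1).\tag{17}$$

**Step 3: Prices above $p$.** Let $H=\nabla^2U(p)$, which is symmetric with nonpositive off-diagonal entries. For every $p'\in\mathcal P$, log-concavity gives
$$\ln F_i(p')\le\ln q_i-\big(H(p'-p)\big)_i/q_i .\tag{18}$$
For $i\in J$, put $\sigma_i=\ln(F_i(x)/q_i)>0$, and let $\Gamma=\sum_{i\in J}q_i\Delta_i/\sigma_i$. Taking $p'=x$ in (18) gives $(H\Delta)_i\ge q_i\sigma_i$. By Cauchy–Schwarz and Lemma 3, every $v$ supported on $J$ satisfies
$$(q^\top v)^2\le\Gamma\sum_{i\in J}\frac{q_i\sigma_i}{\Delta_i}v_i^2\le\Gamma\,v^\top Hv.\tag{19}$$

For $\theta\in(0,1]$, define
$$V(\theta)=\min\{U(p+v)+\theta q^\top v:\ v\ge0,\ p+v\in\mathcal P\}.$$
A minimizer $v$ exists and is supported on $J$. Wherever $v_i>0$, the first-order condition gives $F_i(p+v)\ge\theta q_i$, so (18) gives $(Hv)_i\le q_i\ln(1/\theta)$. Thus $v^\top Hv\le\ln(1/\theta)\,q^\top v$. Together with (19), this yields $q^\top v\le\Gamma\ln(1/\theta)$.

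Using the same $v$ at any $\theta'\in(\theta,1]$ shows that
$$V(\theta')-V(\theta)\le(\theta'-\theta)\,\Gamma\ln(1/\theta).$$
Convexity gives $V(1)=U(p)$. Since $U$ is decreasing in each price, $V(\theta)\to\inf_{\mathcal P}U$ as $\theta\to0$. Summing the last inequality over fine partitions, we obtain
$$U(p)-\inf_{\mathcal P}U\le\Gamma\int_0^1\ln(1/\theta)\,d\theta=\Gamma.\tag{20}$$

**Step 4: Summation.** Write $\hat k=\min\{k,2\}$. For $i\in J$, we have $q_i\le F_i(x)/\hat k_i$ and $\sigma_i\ge\ln\hat k_i>0$. Adding (16), (17) and (20) gives
$$W\le\sum_iu_i(x)\,\omega(k_i),\qquad\omega(k)=e-2+k+\frac{k-1}{\hat k\ln\hat k},$$
where the last fraction is read as $1$ at $k=1$.

Let $C=2+1/\ln2$. For $k\ge2$,
$$\omega(k)=\frac{Ck}2+\Big(e-2-\frac1{2\ln2}\Big)\le\frac{Ck}2,$$
because $e-2<0.72<1/(2\ln2)$. On $[1,2]$, the fraction in $\omega$ equals $\int_0^1k^{-t}dt$, whose derivative in $k$ is at least $-1/2$. Thus $\omega$ is increasing there, and $\omega(k)\le\omega(2)\le C$. In both cases $\omega(k)\le C\max\{1,k/2\}$, so (15) gives
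$$R(p)\ge\gamma W/C .$$

Finally, let $\gamma\uparrow1$. The vectors $p$ remain bounded, by (15) and $R(p)\le W$. Any limit point is acceptable by (15), and it earns at least $W/C$. ∎
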